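# Does Pessimism Survive Adversarial Rewards? Optimal Online RL from Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) with off-policy feedback. An adversary changes the rewards in every episode, and the learner is charged for its own policies but sees only the trajectories of an unknown behavior policy. Earlier guarantees for this problem concern tabular models, or linear contextual bandits with a known behavior policy.

We determine the minimax regret, up to logarithmic factors, for linear Markov decision processes (MDPs) with unknown transitions and an unknown behavior policy. A randomly perturbed form of pessimistic value iteration runs in polynomial time and has expected regret $\widetilde O(H\sqrt{dK}\cdot\mathcal C(\pi))$ against all policies $\pi$ at once. Here $H$ is the horizon, $d$ the dimension, $K$ the number of episodes, and $\mathcal C(\pi)$ measures coverage along the trajectory of $\pi$ alone. A matching lower bound holds with three actions and fixed rewards. For contextual bandits, the factor $\sqrt d$ is the price of not knowing the behavior policy. The analysis expresses the instability of the online learner as a spurious reward, which a pointwise penalty removes.

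## 1 Introduction

A decision maker often has to learn from the experience of another agent. For example, a new recommendation system may receive feedback only from the traffic of an older one, while user preferences drift. Offline RL captures the lack of control over the data, but it keeps the rewards fixed. Adversarial online RL allows the rewards to change, but it lets the learner explore. Gabbianelli, Neu and Papini (2023) introduced *online learning with off-policy feedback* to capture both difficulties.

For fixed rewards, Jin, Yang and Wang (2021) showed that pessimistic value iteration (PEVI) has an oracle property: its loss depends only on the uncertainty along the trajectory of the optimal policy. Two obstacles arise when the rewards are adversarial.

1. Each reward function is observed through a single trajectory. Its estimate must be reweighted by an unknown distribution, and its variance is large wherever coverage is poor.
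2. The learner must be stable from one episode to the next. The cost of instability depends on the coverage of the *learner's* policies, which may be far worse than that of the comparator.

These obstacles lead to the following question.

> *Can one efficient algorithm compete with every policy, at the optimal rate for that policy's coverage, when the rewards are adversarial and the behavior policy is unknown?*

We answer it for linear MDPs, with three contributions.

1. We show that PEVI, run on cumulative reward estimates with Gaussian noise and a growing penalty, has regret $\widetilde O(H\sqrt{dK}\,\mathcal C(\pi))$ against an adaptive adversary (Theorem 4.3). It needs no eigenvalue condition and no bound on the coverage.
2. We prove that the dependence on $H$, $d$, $K$ and $\mathcal C(\pi)$ is jointly optimal up to logarithms (Theorem 4.4).
3. For $H=1$, we remove the factor $\sqrt d$ when the behavior policy is known or the features are tabular (Proposition 4.5).

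### 1.1 Related Works

The closest work is Gabbianelli et al. (2023). For multi-armed bandits with behavior policy $\bar\pi$, they use pessimistic reward estimates to obtain regret $\widetilde O(\sqrt K\sum_a\pi(a)/\bar\pi(a))$. They obtain the square root of this coverage ratio by tuning to a given coverage level, and their extension to linear contextual bandits uses a known behavior policy. Bacchiocchi et al. (2024) extend the model to tabular MDPs. To our knowledge, no regret bound was available for linear features with an unknown behavior policy, even when $H=1$.

In offline RL, the oracle property and the notion of an uncertainty quantifier are due to Jin, Yang and Wang (2021). Rashidinejad et al. (2021) and Li et al. (2024) develop the tabular theory. Zanette, Wainwright and Brunskill (2021) obtain the factor $\sqrt d$ for linear models, with a smaller coverage term in which the expectation lies inside the norm. These results concern fixed rewards, and we claim no improved upper bound in that case. Algorithms for adversarial linear MDPs with on-policy feedback, such as that of Liu, Wei and Zhou (2026), rely on exploration and do not apply here.

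Our algorithm follows the perturbed leader (Kalai and Vempala, 2005), analyzed through a smoothed potential (Abernethy et al., 2014). This method has been used in tabular MDPs by Neu, György and Szepesvári (2012) and Dai, Luo and Chen (2022). Gaussian noise in least-squares value iteration appears in Osband, Van Roy and Wen (2016). Foster et al. (2017) combine perturbations with comparator-dependent penalties. The new step here is to analyze a potential computed by regression, which need not be convex.

Proposition 4.5 adapts multi-scale exponential weights (Bubeck et al., 2017; Chen, Luo and Wei, 2021). Our lower bound uses moment matching, as in support estimation (Wu and Yang, 2019) and off-policy evaluation for bandits (Ma et al., 2022).

## 2 Preliminaries

### 2.1 Adversarial Linear MDP and Regret

The horizon is $H$, the number of episodes is $K\ge2$, and the action set $\mathcal A$ has finite size $A\ge2$. We take the state space $\mathcal S$ to be countable to avoid measurability issues; its size plays no role. We write $z=(x,a)$ and $\|v\|_M=(v^\top Mv)^{1/2}$. For $h<H$, let $(P_hf)(z)=\mathbb E[f(x_{h+1})\mid z_h=z]$, and set $P_H=0$. The letter $c$ denotes positive absolute constants.

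**Definition 2.1 (Linear MDP).** There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. For every $h$ and every bounded $f$, we have $P_hf=\phi^\top w$ for some $w$ with $\|w\|\le\sqrt d\,\|f\|_\infty$. A vector $\theta$ is *admissible* if $\|\theta\|\le\sqrt d$ and $\phi^\top\theta\in[0,1]$ everywhere. The rewards in episode $k$ are $r_h^k=\phi^\top\theta_h^k$, with each $\theta_h^k$ admissible.

These conditions hold in the standard linear MDP of Jin, Yang, Wang and Jordan (2020). Let $V_h^\pi(x;r)=\mathbb E_\pi[\sum_{j=h}^Hr_j(z_j)\mid x_h=x]$. If the learner chooses policies $\pi^1,\dots,\pi^K$, its regret against $\pi$ from the initial state $x$ is

$$
\mathrm{Regret}(\pi;x)=\sum_{k=1}^K\bigl[V_1^\pi(x;r^k)-V_1^{\pi^k}(x;r^k)\bigr].
$$

Our upper bounds hold for every $x$, so they can be averaged over any initial distribution.

### 2.2 Off-Policy Feedback

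In episode $k$, the adversary chooses $r^k$ using everything that happened in earlier episodes. The learner chooses $\pi^k$ using fresh randomness, without seeing $r^k$. It then observes one trajectory $\{(z_h^k,R_h^k)\}_{h=1}^H$ of the behavior policy, and nothing else. Let $\mathcal H_k$ be the $\sigma$-algebra generated by the first $k-1$ episodes and $r^k$.

**Assumption 2.2 (Feedback).** The sequence $(z_h^k)_{h=1}^H$ is generated, independently of $\mathcal H_k$, by a fixed policy $\bar\pi$ from a fixed initial distribution $\nu$. Moreover, $R_h^k\in[0,1]$ and $\mathbb E[R_h^k\mid\mathcal H_k,z_h^k]=r_h^k(z_h^k)$. The learner does not know $\bar\pi$, $\nu$ or the transitions.

Some restriction on the behavior policy is necessary. Suppose arm 2 pays $1/2$ and arm 1 pays a Bernoulli reward with mean $p\in\{1/3,2/3\}$. A behavior policy that varies with the rewards can pull arm 1 with probability $1/(6p)$ when it pays one, and $1/(6(1-p))$ otherwise. Both arms are then well covered, but the observations do not depend on $p$, so the regret is linear.

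Let $\Sigma_h=\mathbb E_{\bar\pi}[\phi(z_h)\phi(z_h)^\top]$. We measure coverage by

$$
\mathcal C(\pi;x)=\sum_{h=1}^H\mathbb E_\pi\bigl[\|\phi(z_h)\|_{(\Sigma_h+I/K)^{-1}}\bigm|x_1=x\bigr].
$$

Let $\mathcal C_0(\pi;x)\in[0,\infty]$ be the limit of this expression as the ridge term $I/K$ tends to zero. Then $\mathcal C\le\mathcal C_0$. For $H=1$ and invertible $\Sigma_1$, Jensen's inequality gives

$$
\mathbb E_{x\sim\nu}\,\mathcal C_0(\pi;x)\le\sqrt{\operatorname{Tr}\bigl(\Sigma_1^{-1}\mathbb E_\pi[\phi\phi^\top]\bigr)}.
$$

The right-hand side is the square root of the coverage ratio used by Gabbianelli et al.

## 3 What Causes Regret?

### 3.1 Instability as a Spurious Reward

Consider episodes $n+1,\dots,n'$, and write $\mathrm{Regret}_n$ for the regret over them. For any sequence $\Psi^n,\dots,\Psi^{n'}$,

$$
\mathrm{Regret}_n(\pi;x)
=\underbrace{\Psi^n}_{\text{(i)}}
+\underbrace{\sum_{k=n+1}^{n'}\bigl[\Psi^k-\Psi^{k-1}-V_1^{\pi^k}(x;r^k)\bigr]}_{\text{(ii)}}
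+\underbrace{\sum_{k=n+1}^{n'}V_1^\pi(x;r^k)-\Psi^{n'}}_{\text{(iii)}}. \tag{1}
$$

We will take $\Psi^k$ to be the average value that a planner reports on perturbed cumulative rewards. Term (i) is then the value it finds in pure noise. Term (ii) is the cost of instability. Term (iii) is the amount by which it underestimates the comparator.

The next lemma describes the increments in term (ii). It does not require convexity.

**Lemma 3.1 (Increment of a Smoothed Potential).** Let $F:\mathbb R^p\times[0,1]\to\mathbb R$ be Lipschitz and let $\sigma>0$. Let $g\sim\mathrm N(0,I)$, $s\sim\mathrm{Unif}[0,1]$ and a bounded random vector $\xi$ be independent. Define

$$
L=\exp\Bigl(\frac{s\langle g,\xi\rangle}{\sigma}-\frac{s^2\|\xi\|^2}{2\sigma^2}\Bigr),\qquad v=\mathbb E_\xi[\xi L],\qquad \ell=\mathbb E_\xi[L].
$$

Then

$$
\mathbb E\bigl[F(\sigma g+\xi,1)-F(\sigma g,0)\bigr]=\mathbb E_{g,s}\bigl\langle\nabla F(\sigma g,s),(v,\ell)\bigr\rangle .
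$$

*Proof.* See Appendix A.1. ∎

The gradient of a planner's value evaluates the policy that the planner selects. Lemma 3.1 therefore says that the potential grows as if the learner received a reward with parameter $v$ in place of $\mathbb E\xi$. The error $v-\mathbb E\xi$ has mean zero, but it depends on the same noise as the policy. This is a spurious correlation in the sense of Jin, Yang and Wang (2021), and a penalty that dominates it pointwise removes it.

### 3.2 A Special Case: Multi-Armed Bandits

Over $n$ rounds, the importance-weighted reward of arm $a$ fluctuates on the scale $\sqrt{n/\bar\pi(a)}$. If we perturb each arm on this scale and use no penalty, term (i) equals

$$
\mathbb E\max_a\sqrt{n/\bar\pi(a)}\,g_a\ \ge\ c\sqrt{n/\min_a\bar\pi(a)}.
$$

The least covered arm thus enters the bound for every comparator. An initial penalty slightly larger than the perturbation removes term (i), and a further penalty in each round removes term (ii). Both reappear only in term (iii), where they are evaluated at the comparator.

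## 4 Pessimism Is Minimax Optimal under Off-Policy Feedback

### 4.1 Perturbed Pessimistic Value Iteration: One Epoch

We set

$$
\zeta=6\log(2dHAK),\qquad\delta=e^{-\zeta},\qquad\lambda=200\zeta,\qquad\beta=1200H\sqrt{d\zeta}.
$$

For each $n\in\{2,4,8,\dots\}$ with $n<K$, epoch $n$ consists of episodes $n+1,\dots,n'$, where $n'=\min\{2n,K\}$. Let $m=n/2$. From the first $n$ trajectories we construct

$$
\Lambda_h=\lambda I+\sum_{j=1}^m\phi(z_h^j)\phi(z_h^j)^\top,\qquad
\Lambda_h'=\lambda I+\sum_{j=m+1}^n\phi(z_h^j)\phi(z_h^j)^\top,
$$

$$
\psi_h=\Lambda_h^{-1/2}\phi,\qquad\Gamma_h=\beta\|\psi_h\|,\qquad
\widehat P_hf=\phi^\top(\Lambda_h')^{-1}\sum_{j=m+1}^n\phi(z_h^j)f(x_{h+1}^j),
$$

with $\widehat P_H=0$.

The planner $\mathrm{PEVI}(y,\tau)$ takes a reward parameter $y=(y_1,\dots,y_H)\in\mathbb R^{dH}$ and a penalty weight $\tau$. Starting from $\widehat V_{H+1}=0$, it computes

$$
\widehat Q_h=\psi_h^\top y_h-\tau\Gamma_h+\widehat P_h\widehat V_{h+1},\qquad
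\widehat V_h(x)=\min\Bigl\{\max_a\widehat Q_h(x,a),\,2nH\Bigr\}^+ . \tag{2}
$$

It returns the policy $\widehat\pi$ that is greedy for $\widehat Q$, with ties broken in a fixed order.

**Algorithm 1 (Perturbed PEVI).** Act arbitrarily in episodes 1 and 2. At the start of epoch $n$, construct the objects above and set $\Xi^n=0$ and $\sigma=n\sqrt H$. For $k=n+1,\dots,n'$:

1. Draw $g\sim\mathrm N(0,I_{dH})$ and $s\sim\mathrm{Unif}[0,1]$.
2. Choose $\pi^k=\mathrm{PEVI}(\Xi^{k-1}+\sigma g,\ k-1+s)$.
3. Observe the behavior trajectory. Set $\xi_h^k=m\,\psi_h(z_h^k)R_h^k$ for each $h$, and $\Xi^k=\Xi^{k-1}+\xi^k$.

Each episode requires one pass of value iteration over the logged states. The running time is therefore polynomial in $d$, $H$, $A$ and $K$.

The penalty must control both the value functions in (2) and their derivatives. For $w\in\mathbb R^{d+1}$, write $q_w=(\phi^\top,-\Gamma_h)\,w$, and let $a_w(x)$ be the first maximizer of $q_w(x,\cdot)$. Define

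$$
\mathcal F_h=\Bigl\{x\mapsto\mathbf 1\{q_w(x,a_w(x))>0\}\cdot q_{w'}(x,a_w(x))\ :\ w,w'\in\mathbb R^{d+1}\Bigr\},
$$

and let $\mathcal F_{H+1}=\{0\}$.

**Definition 4.1 (Uncertainty Quantifier).** We call $\{\Gamma_h\}$ an uncertainty quantifier for epoch $n$ if the following hold for all $h$ and $z$.

- **(U1)** $\Lambda_h\succeq\frac n4(\Sigma_h+I/K)$.
- **(U2)** $|m\,\phi(z)^\top\Lambda_h^{-1}\Sigma_h\theta-\phi(z)^\top\theta|\le\Gamma_h(z)/8$ for all admissible $\theta$.
- **(U3)** $|(\widehat P_hf-P_hf)(z)|\le\|f\|_\infty\Gamma_h(z)/(16H)$ for all $f\in\mathcal F_{h+1}$.

We denote this event by $\mathcal E_n$. It is determined by the first $n$ trajectories.

**Theorem 4.2 (Regret in One Epoch).** Condition on the first $n$ episodes and suppose that $\mathcal E_n$ holds. For every $x$,

$$
\mathbb E\sup_\pi\Bigl\{\mathrm{Regret}_n(\pi;x)-3n\sum_{h=1}^H\mathbb E_\pi[\Gamma_h(z_h)\mid x_1=x]\Bigr\}\le c\,dH^2n^2\sqrt\delta .
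$$

*Proof.* See Section 5.1. ∎

### 4.2 Perturbed Pessimistic Value Iteration: Linear MDP

**Theorem 4.3 (Regret for Linear MDP).** In a linear MDP under Assumption 2.2, Algorithm 1 satisfies, for every $x$,

$$
\mathbb E\sup_\pi\Bigl\{\mathrm{Regret}(\pi;x)-21\beta\sqrt K\,\mathcal C(\pi;x)\Bigr\}\le cH .
$$

In particular, for every policy $\pi$,

$$
\mathbb E\,\mathrm{Regret}(\pi;x)\le cH\sqrt{dK\log(2dHAK)}\cdot\mathcal C(\pi;x)+cH .
$$

*Proof.* See Section 5.2. ∎

**Oracle Property.** The bound involves only the state-action pairs that $\pi$ visits, and the matrices $\Sigma_h$ may be singular. Since the supremum is inside the expectation, the comparator may be chosen after all the rewards are revealed.

**No Tuning to Coverage.** The parameters depend only on $d$, $H$, $A$ and $K$. A single run attains the stated rate at every coverage level.

### 4.3 Minimax Optimality: A Matching Lower Bound

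**Theorem 4.4 (Lower Bound).** Let $d\ge4$, $H\ge1$ and $4H\le C\le\sqrt{K/d}$. For every algorithm there are a linear MDP with three actions, a feedback process satisfying Assumption 2.2, a state $x_0$ and a policy $\pi$ such that

$$
\mathcal C_0(\pi;x_0)\le C\qquad\text{and}\qquad
\mathbb E\,\mathrm{Regret}(\pi;x_0)\ge\frac{c\,HC\sqrt{dK}}{\log^2d}.
$$

The rewards in this instance are noiseless and identical in all episodes.

*Proof.* See Section 5.3. ∎

By Theorems 4.3 and 4.4, the minimax regret against policies of coverage at most $C$ is $\widetilde\Theta(HC\sqrt{dK})$ throughout this range, for either $\mathcal C$ or $\mathcal C_0$. At the upper end of the range, the rate meets the trivial bound $HK$. Since the hard instance has fixed rewards, an adaptive adversary raises the minimax regret by at most logarithmic factors.

### 4.4 The Price of an Unknown Behavior Policy

**Proposition 4.5 (Dimension-Free Regret for Bandits).** Let $H=1$. Suppose that either (a) $\Sigma_1$ is known, or (b) $\phi$ maps the state-action pairs to distinct standard basis vectors. Then a polynomial-time algorithm satisfies, for all $\pi$ and $x$,

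$$
\mathbb E\,\mathrm{Regret}(\pi;x)\le c\sqrt{K\log(2AK)}\,\bigl(1+\mathcal C_0(\pi;x)\bigr).
$$

*Proof.* See Appendix C. ∎

Case (a) and Theorem 4.4 show that not knowing $\bar\pi$ costs a factor $\sqrt d$, up to logarithms, in linear contextual bandits. The hard instance lets the learner know $\nu$, so the cost is due to $\bar\pi$ alone. Case (b) shows that multi-armed bandits have no such cost. There the regret is $\widetilde O\bigl(\sqrt{K\sum_a\pi(a)/\bar\pi(a)}\bigr)$ for all $\pi$, with $\bar\pi$ unknown.

## 5 Proofs of the Main Results

### 5.1 Regret in One Epoch

Fix $x$, and let $\Phi(y,\tau)\in[0,2nH]$ be the value $\widehat V_1(x)$ computed by $\mathrm{PEVI}(y,\tau)$. Given functions $\rho_h:\mathcal S\times\mathcal A\to[0,n]$, we say that $y$ *represents* $\rho$ if $|\psi_h^\top y_h-\rho_h|\le n\Gamma_h/4$ everywhere, for all $h$.

The first lemma shows that the planner's derivative is pessimistic as well as its value.

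**Lemma 5.1 (Pessimism of the Value and Its Derivative).** Suppose that (U3) holds, $\tau\in[n,2n]$, and $y$ represents $\rho$.

(a) For every $\pi$, we have $\Phi(y,\tau)\ge V_1^\pi(x;\rho-3n\Gamma)$. If $\rho=0$, then $\Phi(y,\tau)=0$.

(b) Outside a Lebesgue-null set of pairs $(y,\tau)$, the function $\Phi$ is differentiable and $\|\nabla\Phi\|\le5H$. At such a point, let $\widehat\pi=\mathrm{PEVI}(y,\tau)$. If $r_h\in[0,1]$ and $|\psi_h^\top v_h-r_h|\le\Gamma_h/4$ for all $h$, and $|\ell-1|\le1/2$, then

$$
\langle\nabla\Phi(y,\tau),(v,\ell)\rangle\le V_1^{\widehat\pi}(x;r).
$$

*Proof.* See Appendix A.2. ∎

The second lemma shows that the spurious reward is smaller than the penalty.

**Lemma 5.2 (Size of the Spurious Reward).** Suppose that $\|\xi_h\|\le n/(2\sqrt\lambda)$ and $\mathbb E[\xi_h\xi_h^\top]\preceq nI$ for all $h$. Define $(v,\ell)$ as in Lemma 3.1 with $\sigma=n\sqrt H$. With probability at least $1-\delta$ over $(g,s)$,

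$$
|\ell-1|\le1/2\qquad\text{and}\qquad\|v-\mathbb E\xi\|\le\beta/8 .
$$

Moreover, $\mathbb E\|(v,\ell)\|^2\le4n^2H$.

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 4.2.* Let $\rho^k=\sum_{j=n+1}^kr^j$ and $\bar\xi^k=\mathbb E[\xi^k\mid\mathcal H_k]$. By Assumption 2.2, (U1), (U2) and $\Lambda_h\succeq\lambda I$,

$$
|\psi_h^\top\bar\xi_h^k-r_h^k|\le\Gamma_h/8,\qquad
\mathbb E[\xi_h^k(\xi_h^k)^\top\mid\mathcal H_k]\preceq nI,\qquad
\|\xi_h^k\|\le\frac n{2\sqrt\lambda}. \tag{3}
$$

We first define two good events. Freedman's inequality (Freedman, 1975) states that a martingale with increments bounded by $b$ and predictable variance at most $u$ exceeds $\sqrt{2u\zeta}+2b\zeta/3$ with probability at most $\delta$. Apply it to each coordinate and sign of $\sum_j(\xi^j-\bar\xi^j)$, with $u=n^2$ and $b=n/\sqrt\lambda$. Since $3n\sqrt{d\zeta}\le n\beta/16$, the event

$$
\mathcal M_k=\Bigl\{\max_h\Bigl\|\sum_{j=n+1}^k(\xi_h^j-\bar\xi_h^j)\Bigr\|\le n\beta/16\Bigr\}
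$$

has probability at least $1-2dH\delta$. Next, $\|g_h\|\le\sqrt d+\sqrt{2\zeta}$ with probability at least $1-\delta$. Hence the event $\mathcal G=\{\max_h\sigma\|g_h\|\le n\beta/32\}$ has probability at least $1-H\delta$.

Let $\mathcal B=\{y:\max_h\|y_h\|\le n\beta/16\}$. By (3) and $\Gamma_h=\beta\|\psi_h\|$,

$$
\text{on }\mathcal M_k,\quad\Xi^k+y\ \text{ represents }\ \rho^k\quad\text{for every }y\in\mathcal B. \tag{4}
$$

We now apply (1) with $\Psi^k=\mathbb E_g\Phi(\Xi^k+\sigma g,k)$.

**Term (i).** On $\mathcal G$, the vector $\sigma g$ represents zero. Lemma 5.1(a) gives $\Psi^n\le2nH^2\delta$.

**Term (iii).** We always have $V_1^\pi(x;\rho^{n'}-3n\Gamma)\le nH$ and $\Phi\ge0$. Hence (4) and Lemma 5.1(a) give

$$
\sup_\pi V_1^\pi(x;\rho^{n'}-3n\Gamma)-\Psi^{n'}\le nH\bigl(\mathbf 1\{\mathcal M_{n'}^c\}+H\delta\bigr).
$$

The right-hand side has expectation at most $3dH^2n\delta$.

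**Term (ii).** Condition on $\mathcal H_k$ and suppose that $\mathcal M_{k-1}$ holds. Let $\Pi$ be the Euclidean projection onto $\mathcal B$, and define

$$
F(y,s)=\Phi(\Xi^{k-1}+\Pi y,\ k-1+s).
$$

The function $\Phi$ is continuous and piecewise affine, and $\mathcal B$ is convex. So (4) and Lemma 5.1(b) show that $F$ is $5H$-Lipschitz. On $\mathcal G$, both $\sigma g$ and $\sigma g+\xi^k$ lie in the interior of $\mathcal B$, where the projection has no effect. Lemma 3.1 therefore gives

$$
\mathbb E[\Psi^k\mid\mathcal H_k]-\Psi^{k-1}\le\mathbb E_{g,s}\langle\nabla F(\sigma g,s),(v,\ell)\rangle+4nH^2\delta .
$$

Consider the intersection of $\mathcal G$ with the event in Lemma 5.2. There, (3) yields $|\psi_h^\top v_h-r_h^k|\le\Gamma_h/4$. The policy that Algorithm 1 selects with the draw $(g,s)$ is the greedy policy at the point where the gradient is taken. By Lemma 5.1(b), the inner product is at most $V_1^{\pi^k}(x;r^k)$.

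The complement of this intersection has probability at most $(H+1)\delta$. By the Cauchy–Schwarz inequality, it contributes at most $5H\cdot2n\sqrt H\cdot\sqrt{(H+1)\delta}$. Since values are nonnegative,

$$
\mathbb E\bigl[\Psi^k-\Psi^{k-1}-V_1^{\pi^k}(x;r^k)\bigm|\mathcal H_k\bigr]\le cnH^2\sqrt\delta\qquad\text{on }\mathcal M_{k-1}.
$$

Off $\mathcal M_{k-1}$, the left-hand side is at most $2nH$. Summing over at most $n$ episodes bounds the expectation of term (ii) by $c\,dH^2n^2\sqrt\delta$. Adding the three terms proves the theorem. ∎

### 5.2 Regret for Linear MDP

**Lemma 5.3 (Validity of the Penalty).** For every epoch, $\mathbb P(\mathcal E_n)\ge1-14H\delta$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.3.* On $\mathcal E_n$, condition (U1) gives

$$
3n\sum_{h=1}^H\mathbb E_\pi[\Gamma_h(z_h)\mid x_1=x]\le6\beta\sqrt n\,\mathcal C(\pi;x).
$$

Off $\mathcal E_n$, the regret in the epoch is at most $nH$. Theorem 4.2 and Lemma 5.3 thus imply

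$$
\mathbb E\sup_\pi\bigl\{\mathrm{Regret}_n(\pi;x)-6\beta\sqrt n\,\mathcal C(\pi;x)\bigr\}\le c\,dH^2n^2\sqrt\delta .
$$

Over all epochs, $\sum_n\sqrt n\le3.5\sqrt K$ and $\sum_nn^2\le2K^2$. Also $\sqrt\delta=(2dHAK)^{-3}$, and the first two episodes cost at most $2H$. The supremum of a sum is at most the sum of the suprema, which completes the proof. ∎

### 5.3 Minimax Optimality

We construct two actions that appear equally well covered, although only one of them is.

#### 5.3.1 The Hard Instance

Set

$$
J=\lfloor d/2\rfloor-1,\qquad N=\lceil\log_2(8J)\rceil,\qquad\alpha=\frac{C\sqrt{J/K}}{4N}\le1 .
$$

**Two distributions.** For $e\in\{0,1\}$, let $\mathcal U_e$ be the law of

$$
U=\sin^2(\Theta/2)=\frac{1-\cos\Theta}2,\qquad\Theta=\frac{(2l+e)\pi}N,\quad l\sim\mathrm{Unif}\{0,\dots,N-1\}.
$$

For both values of $e$, the Fourier coefficients of $\Theta$ of orders $1,\dots,N-1$ vanish. Hence $\mathcal U_0$ and $\mathcal U_1$ have the same moments up to order $N-1$. Under $\mathcal U_0$ we have $U=0$ with probability $1/N$. Under $\mathcal U_1$ we always have $U\ge N^{-2}$.

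Draw a sign $\omega\in\{+,-\}$ uniformly. Given $\omega$, draw $U_{\omega,i}\sim\mathcal U_1$ and $U_{-\omega,i}\sim\mathcal U_0$ independently for $i\in[J]$.

**Linear MDP.** The actions are $\{0,+,-\}$. The states are $x_0$, $\mathsf{good}$, $\mathsf{bad}$, and $x_{b,i}$ for $b\in\{+,-\}$ and $i\in[J]$. Take distinct standard basis vectors $e_{\mathsf{good}}$, $e_{\mathsf{bad}}$, $e_{b,i}$ in $\mathbb R^d$, and put $u_0=(e_{\mathsf{good}}+e_{\mathsf{bad}})/2$. The features are

$$
\phi(x_0,0)=\phi(x_{b,i},0)=u_0,\qquad
\phi(x_0,b)=(1-\alpha)u_0+\frac\alpha J\sum_{i=1}^Je_{b,i},
$$

$$
\phi(x_{b,i},\pm)=e_{b,i},\qquad\phi(\mathsf{good},\cdot)=e_{\mathsf{good}},\qquad\phi(\mathsf{bad},\cdot)=e_{\mathsf{bad}} .
$$

Let $\theta=e_{\mathsf{good}}+\sum_{b,i}\mathbf 1\{U_{b,i}>0\}e_{b,i}$. At every step the reward is $\phi^\top\theta$. The next state is $\mathsf{good}$ with probability $\phi^\top\theta$ and $\mathsf{bad}$ otherwise.

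All features are probability vectors, so $P_hf=\phi^\top[f(\mathsf{good})\theta+f(\mathsf{bad})(\mathbf 1-\theta)]$ for $h<H$. Thus Definition 2.1 holds. The states $\mathsf{good}$ and $\mathsf{bad}$ are absorbing, so an initial pair $z$ has value $H\phi(z)^\top\theta$.

**Feedback.** Each $x_{b,i}$ has initial probability $1/(4K)$, and $x_0$ has the remaining probability, which is at least $1/2$. At $x_{b,i}$, the behavior policy plays $+$ with probability $U_{b,i}$ and $0$ otherwise. At all other states it plays $0$.

#### 5.3.2 Proof of Theorem 4.4

Let $\pi$ play $\omega$ at $x_0$. We first bound its coverage. For some $p_0\ge1/2$,

$$
\Sigma_1=p_0u_0u_0^\top+\frac1{4K}\sum_{b,i}U_{b,i}e_{b,i}e_{b,i}^\top .
$$

Since $U_{\omega,i}\ge N^{-2}$, the first step contributes at most $\sqrt2+2\alpha N\sqrt{K/J}$ to $\mathcal C_0(\pi;x_0)$. At each later step, both absorbing states have probability at least $1/4$ under $\bar\pi$, so that step contributes at most $2$. Therefore $\mathcal C_0(\pi;x_0)\le2H+C/2\le C$.

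Next we bound the regret. At $x_0$, action $0$ loses $H\alpha/2$, and action $-\omega$ loses $(H\alpha/J)\sum_i\mathbf 1\{U_{-\omega,i}=0\}$. The regret in episode $k$ is thus at least

$$
\frac{H\alpha}{2J}\sum_{i=1}^J\bigl(1-\pi_1^k(\omega\mid x_0)\bigr)\mathbf 1\{U_{-\omega,i}=0\}. \tag{5}
$$

Fix $i$. Let $G_i$ be the event that, among the $K$ initial states, every $x_{b,j}$ occurs fewer than $N$ times and neither $x_{+,i}$ nor $x_{-,i}$ occurs. A union bound gives $\mathbb P(G_i)\ge1-2J\cdot4^{-N}-1/2\ge1/4$. The initial states are independent of $(\omega,U)$, and we condition on any sequence of them in $G_i$.

Given $\omega$, the probability of any sequence of behavior actions is a product of terms $\mathbb E[U_{b,j}^p(1-U_{b,j})^q]$ with $p+q<N$. By moment matching, it does not depend on $\omega$. The rest of each trajectory carries no further information. Action $0$ gives reward $1/2$ and a fair transition, while an observed action $+$ always gives reward one and leads to $\mathsf{good}$.

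The observations are therefore independent of $\omega$, so $1-\pi_1^k(\omega\mid x_0)$ has conditional mean at least $1/2$. Given $\omega$, the variable $U_{-\omega,i}$ is independent of the observations and vanishes with probability $1/N$.

Each summand in (5) thus has expectation at least $1/(8N)$. The expected regret, averaged over $(\omega,U)$, is at least

$$
\frac{\alpha HK}{16N}=\frac{HC\sqrt{JK}}{64N^2}.
$$

Some realization of $(\omega,U)$ attains at least this average. Since $J\ge d/5$ and $N\le c\log d$, the theorem follows. ∎

## Appendix A. Proofs for the Smoothed Potential

### A.1 Proof of Lemma 3.1

Fix $\xi$. The point $(\sigma g+s\xi,s)$ has a density, so $F$ is almost surely differentiable there by Rademacher's theorem. Integrating along the segment and using Fubini's theorem gives

$$
\mathbb E_g[F(\sigma g+\xi,1)-F(\sigma g,0)]=\mathbb E_{g,s}\langle\nabla F(\sigma g+s\xi,s),(\xi,1)\rangle .
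$$

The density of $\mathrm N(s\xi/\sigma,I)$ with respect to $\mathrm N(0,I)$ is $L$. The right-hand side therefore equals $\mathbb E_{g,s}\langle\nabla F(\sigma g,s),(\xi L,L)\rangle$. Averaging over $\xi$ proves the lemma. ∎

### A.2 Proof of Lemma 5.1

**Values.** We show by backward induction that $\widehat V_h\in\mathcal F_h$ and $0\le\widehat V_h\le n(H-h+1)$. Suppose this holds at step $h+1$. Then (U3) gives $|(\widehat P_h-P_h)\widehat V_{h+1}|\le n\Gamma_h/16$. Since $y$ represents $\rho$ and $\tau\in[n,2n]$,

$$
\rho_h+P_h\widehat V_{h+1}-3n\Gamma_h\ \le\ \widehat Q_h\ \le\ \rho_h+P_h\widehat V_{h+1}-\tfrac n2\Gamma_h . \tag{6}
$$

In particular $\widehat Q_h\le n(H-h+1)<2nH$, so the upper truncation in (2) is inactive. Since $\widehat Q_h$ has the form $q_w$, the function $\widehat V_h=(\max_a\widehat Q_h)^+$ belongs to $\mathcal F_h$. This completes the induction.

Now $\widehat V_h(\cdot)\ge\widehat Q_h(\cdot,a)$ for every $a$. Iterating the left inequality of (6) along $\pi$ proves the first claim in (a). If $\rho=0$, the right inequality gives $\widehat V_h=0$ for all $h$, which is the second claim.

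**The greedy policy collects little penalty.** Let $W_{H+1}=0$ and

$$
W_h(x')=\mathbf 1\{\widehat V_h(x')>0\}\,(\Gamma_h+P_hW_{h+1})(x',\widehat\pi_h(x')).
$$

The right inequality of (6) gives $\widehat V_h\le n(H-h+1)-\frac n2W_h$ by induction. Since $\widehat V_h\ge0$, we obtain

$$
0\le W_h\le2H. \tag{7}
$$

**Derivatives.** For any direction $(v,\ell)$, let $D_{H+1}=0$ and

$$
D_h(x')=\mathbf 1\{\widehat V_h(x')>0\}\,\bigl(\psi_h^\top v_h-\ell\Gamma_h+\widehat P_hD_{h+1}\bigr)(x',\widehat\pi_h(x')). \tag{8}
$$

Each $D_h$ belongs to $\mathcal F_h$.

The value $\Phi$ depends only on the quantities $\widehat Q_h(x',a)$ where $x'$ is $x$ or a logged state. These are finitely many continuous piecewise affine functions of $(y,\tau)$. Add the zero function to this family. Outside a finite union of hyperplanes, all its members are locally affine, and any two that agree at a point agree in a neighborhood of it. At such a point, differentiating (2) gives $\langle\nabla\Phi,(v,\ell)\rangle=D_1(x)$.

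Let $(v,\ell,r)$ satisfy the conditions in (b). We claim that

$$
-2W_h\le D_h\le V_h^{\widehat\pi}(\cdot\,;r). \tag{9}
$$

Suppose (9) holds at step $h+1$. Then $\|D_{h+1}\|_\infty\le4H$ by (7), so (U3) gives $|(\widehat P_h-P_h)D_{h+1}|\le\Gamma_h/4$. Therefore

$$
r_h-2\Gamma_h+P_hD_{h+1}\ \le\ \psi_h^\top v_h-\ell\Gamma_h+\widehat P_hD_{h+1}\ \le\ r_h+P_hD_{h+1}.
$$

This proves (9) at states where $\widehat V_h>0$. At the other states, $D_h=W_h=0\le V_h^{\widehat\pi}$. Taking $h=1$ gives the inequality in (b).

Finally, take $r=0$ and $\ell=1$. For every $v$ with $\|v\|\le\beta/4$, (7) and (9) give $\langle\nabla\Phi,(v,1)\rangle\in[-4H,0]$. Hence $|\partial_\tau\Phi|\le4H$ and $\|\nabla_y\Phi\|\le16H/\beta\le1$, so $\|\nabla\Phi\|\le5H$. ∎

### A.3 Proof of Lemma 5.2

The hypotheses imply

$$
\mathbb E[\xi\xi^\top]\preceq nHI,\qquad\mathbb E\|\xi/\sigma\|^2\le d/n,\qquad\|\xi/\sigma\|\le\frac1{2\sqrt\lambda}.
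$$

Let $\chi=(\mathbb E_\xi(L-1)^2)^{1/2}$. By the Cauchy–Schwarz inequality,

$$
|\ell-1|\le\chi,\qquad\|v-\mathbb E\xi\|\le\sqrt{nH}\,\chi .
$$

Fix $\xi$ and $s$, and put $a=s\|\xi\|/\sigma\le1/(2\sqrt\zeta)$. Then $L=e^w$, where $w=aZ-a^2/2$ and $Z$ is standard normal. Write $\|\cdot\|_p$ for the $L^p$ norm. Using $|e^w-1|\le|w|(1+e^w)$ and $\|Z\|_p\le\sqrt p$, we get

$$
\|L-1\|_\zeta\le\|w\|_{2\zeta}\bigl(1+\|L\|_{2\zeta}\bigr)\le2a\sqrt\zeta\,(1+e^{1/4})\le5a\sqrt\zeta .
$$

Minkowski's integral inequality then gives $\|\chi\|_\zeta\le5\sqrt\zeta\,(\mathbb E\|\xi/\sigma\|^2)^{1/2}$. By Markov's inequality, with probability at least $1-e^{-\zeta}$,

$$
\chi\le14\sqrt\zeta\,\min\Bigl\{\frac1{2\sqrt\lambda},\sqrt{\frac dn}\Bigr\}.
$$

On this event, $|\ell-1|\le1/2$ and $\|v-\mathbb E\xi\|\le14\sqrt{dH\zeta}\le\beta/8$.

For the last claim, note that $\|(v,\ell)\|\le(1+\sup\|\xi\|)\,\ell\le n\sqrt H\,\ell$ and $\mathbb E\ell^2\le\mathbb EL^2\le4$. ∎

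## Appendix B. Proofs for the Uncertainty Quantifier

The functions in $\mathcal F_h$ are discontinuous in their parameters, so we use the classical symmetrization argument in place of a covering in the supremum norm.

**Lemma B.1 (Uniform Deviation).** Let $X_1,\dots,X_m$ be independent, and let $b_i=b(X_i)\in\mathbb R^d$. Suppose that $\sum_i\mathbb E[b_ib_i^\top]\preceq I$, and that $\sum_ib_ib_i^\top\preceq2I$ with probability at least $1-\delta$. Let $\mathcal F$ be a class of functions bounded by one in absolute value. Suppose that, on any $m$ points, its value vectors lie in a union of at most $M=(KA^2+1)^{d+1}$ subspaces of dimension at most $d+1$. Then, with probability at least $1-6\delta$,

$$
\sup_{f\in\mathcal F}\Bigl\|\sum_{i=1}^m\bigl(b_if(X_i)-\mathbb E[b_if(X_i)]\bigr)\Bigr\|\le25\sqrt{d\zeta}.
$$

*Proof.* For $\|u\|\le1$, let $S(u,f)$ be the inner product of $u$ with the sum above. It has mean zero and variance at most one. An independent copy $S'(u,f)$ is thus at most $2$ with probability at least $3/4$. Introducing independent random signs $\epsilon_i$, we obtain

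$$
\tfrac34\,\mathbb P(\sup S>t+2)\le\mathbb P\bigl(\sup(S-S')>t\bigr)\le2\,\mathbb P\Bigl(\sup_{u,f}\sum_i\epsilon_i(u^\top b_i)f(X_i)>t/2\Bigr).
$$

Condition on a sample with $\sum_ib_ib_i^\top\preceq2I$. Take a $1/2$-net of the Euclidean unit ball, of size at most $5^d$. In each of the $M$ subspaces, take a $1/2$-net of the $\ell_\infty$ unit ball, of size at most $5^{d+1}$. By bilinearity, the last supremum is at most four times the maximum over these nets.

By Hoeffding's inequality, each sum indexed by the nets exceeds $t'$ with probability at most $e^{-t'^2/4}$. Take $t=16\sqrt{\log(5^{2d+1}M/\delta)}$. A union bound then gives $\mathbb P(\sup S>t+2)\le\frac83\cdot2\delta\le6\delta$. Finally, $\log(5^{2d+1}M/\delta)\le\frac94d\zeta$, so $t+2\le25\sqrt{d\zeta}$. ∎

*Proof of Lemma 5.3.* Fix $h$. Write $\phi_j=\phi(z_h^j)$ and $\bar\Lambda=m\Sigma_h+\lambda I$.

**Condition (U1).** The matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2) states that independent centered symmetric $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le u$ satisfy

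$$
\mathbb P\Bigl(\Bigl\|\sum_jY_j\Bigr\|\ge t\Bigr)\le2d\exp\Bigl(-\frac{t^2/2}{u+bt/3}\Bigr).
$$

Apply it to $Y_j=\bar\Lambda^{-1/2}(\phi_j\phi_j^\top-\Sigma_h)\bar\Lambda^{-1/2}$ in each half of the data, with $b=u=1/\lambda$ and $t=1/2$. The failure probability for each half is at most $2de^{-3\lambda/28}\le\delta$. Outside these two events,

$$
\tfrac12\bar\Lambda\preceq\Lambda_h\preceq\tfrac32\bar\Lambda,\qquad\tfrac12\bar\Lambda\preceq\Lambda_h'\preceq\tfrac32\bar\Lambda. \tag{10}
$$

Since $\lambda/m\ge1/K$, this implies (U1).

**Condition (U2).** Apply Lemma B.1 to the first half of the data, with $b_j=\bar\Lambda^{-1/2}\phi_j$ and the class of functions $\phi^\top\theta$ for admissible $\theta$. The error in (U2) equals

$$
\phi(z)^\top\Lambda_h^{-1}\Bigl[\sum_{j=1}^m(\Sigma_h-\phi_j\phi_j^\top)\theta-\lambda\theta\Bigr].
$$

By the lemma and (10), its absolute value is at most $\bigl(25\sqrt{2d\zeta}+\sqrt{\lambda d}\bigr)\|\psi_h(z)\|\le\Gamma_h(z)/8$. The bound is uniform in $\theta$, so it covers rewards that are chosen after the data are seen.

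**Condition (U3).** Let $h<H$. Condition on the states and actions of the first $m$ trajectories, which fix $\mathcal F_{h+1}$, and on $z_h^{m+1},\dots,z_h^n$. The next states $x_{h+1}^j$ for $j>m$ are then independent and follow the transition kernel.

On any $m$ states, the actions $a_w$ and the indicators in the definition of $\mathcal F_{h+1}$ are determined by the signs of at most $mA^2$ linear forms in $w\in\mathbb R^{d+1}$. By the standard count of faces in a hyperplane arrangement, $p$ linear forms on $\mathbb R^{d+1}$ have at most $\sum_{j\le d+1}2^j\binom pj\le(2p+1)^{d+1}$ sign patterns. For each pattern, the vector of function values is linear in $w'$.

Lemma B.1 therefore applies to $\{f\in\mathcal F_{h+1}:\|f\|_\infty\le1\}$ with $b_j=(\Lambda_h')^{-1/2}\phi_j$. For such an $f$, write $P_hf=\phi^\top w_f$ with $\|w_f\|\le\sqrt d$. Then

$$
(\widehat P_hf-P_hf)(z)=\phi(z)^\top(\Lambda_h')^{-1}\Bigl[\sum_{j=m+1}^n\phi_j\bigl(f(x_{h+1}^j)-P_hf(z_h^j)\bigr)-\lambda w_f\Bigr].
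$$

By (10), $\Lambda_h'\succeq\Lambda_h/3$. The absolute value of this error is thus at most

$$
\sqrt3\,\bigl(25\sqrt{d\zeta}+\sqrt{\lambda d}\bigr)\|\psi_h(z)\|\le70\sqrt{d\zeta}\,\|\psi_h(z)\|\le\frac{\Gamma_h(z)}{16H}.
$$

The class $\mathcal F_{h+1}$ is closed under scaling, so (U3) follows.

The total failure probability at step $h$ is at most $2\delta+6\delta+6\delta$. A union bound over $h$ completes the proof. ∎

## Appendix C. Proof of Proposition 4.5

Let $\zeta_0=2\log(2AK)$. We use a separate learner for each state $x$. Its action distribution can be computed from the logged data whenever it is needed.

**Lemma C.1 (Pessimistic Multi-Scale Weights).** Consider at most $n\le K$ rounds with rewards $r_t(a)\in[0,1]$, and put $\epsilon=\sqrt{\zeta_0/n}$. Let $u_a\in[1,\infty]$ be known. Suppose that for each $a$ with $u_a<\infty$ the learner observes $X_t(a)$, where, conditionally on the past and on $r_t$,

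$$
|\mathbb EX_t(a)-r_t(a)|\le\epsilon u_a,\qquad\mathbb EX_t(a)^2\le u_a^2 .
$$

Then some algorithm has expected regret at most $10u_a\sqrt{n\zeta_0}$ against every action $a$.

*Proof.* The bound is trivial if $\epsilon>1/6$ or $u_a>n$. We may therefore assume $\epsilon\le1/6$, discard the actions with $u_a>n$, and assume that some action remains.

Let $\eta_a=\epsilon/u_a$. Obtain $Y_t(a)$ by clipping $X_t(a)$ to $[-1/\eta_a,1/\eta_a]$ and subtracting the penalty $6\epsilon u_a$. Clipping changes the mean by at most $\eta_au_a^2=\epsilon u_a$. Also $\eta_a\mathbb EY_t(a)^2\le4\epsilon u_a$. Hence, conditionally on the past and on $r_t$,

$$
\mathbb EY_t(a)\ge r_t(a)-8\epsilon u_a,\qquad\mathbb E\bigl[Y_t(a)+\eta_aY_t(a)^2\bigr]\le r_t(a). \tag{11}
$$

Give each action initial probability $1/(An)$, and add the remaining mass to an action with the smallest $u_a$. Update

$$
p_{t+1}(a)=p_t(a)\exp\bigl(\eta_a(Y_t(a)-\kappa_t)\bigr),
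$$

where $\kappa_t$ makes $p_{t+1}$ sum to one. Put $Z_t=\sum_ap_t(a)/\eta_a$, so that $Z_1\le2\min_au_a/\epsilon$. We have $e^w\ge1+w$ for all $w$, and $e^w\le1+w+w^2$ for $w\le1$. Therefore

$$
Z_{t+1}+\kappa_t\le\sum_a\frac{p_{t+1}(a)}{\eta_a}e^{\eta_a\kappa_t}=\sum_a\frac{p_t(a)}{\eta_a}e^{\eta_aY_t(a)}\le Z_t+\sum_ap_t(a)\bigl(Y_t(a)+\eta_aY_t(a)^2\bigr).
$$

By (11), $\mathbb E\sum_t\kappa_t\le Z_1+\mathbb E\sum_t\langle p_t,r_t\rangle$. The final probability of $a$ is at most one, so $\sum_tY_t(a)\le\sum_t\kappa_t+\log(An)/\eta_a$. Using (11) again, the expected regret against $a$ is at most

$$
8n\epsilon u_a+(\zeta_0+2)u_a/\epsilon\le10u_a\sqrt{n\zeta_0}.\qquad∎
$$

**Case (a).** If $\phi(x,a)$ lies in the range of $\Sigma_1$, set

$$
u_a=\max\{1,\|\phi(x,a)\|_{\Sigma_1^\dagger}\},\qquad X_k(a)=\phi(x,a)^\top\Sigma_1^\dagger\phi(z_1^k)R_1^k .
$$

Otherwise set $u_a=\infty$. The estimate is unbiased and has second moment at most $u_a^2$. Apply Lemma C.1 with $n=K$ and average over $a\sim\pi(\cdot\mid x)$.

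**Case (b).** Let $\mu_a=\mathbb P(z_1^k=(x,a))$, so that $\mathcal C_0(\pi;x)=\sum_a\pi(a\mid x)\mu_a^{-1/2}$. Use the epochs of Algorithm 1. In epoch $n$, let $N_a$ count the occurrences of $(x,a)$ in the first $n$ episodes.

The Chernoff bound and the inequality $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\ge(\sqrt p-\sqrt q)^2$ show that, with probability at least $1-2Ae^{-\zeta_0}$,

$$
|\sqrt{N_a}-\sqrt{n\mu_a}|\le\sqrt{\zeta_0}\qquad\text{for all }a .
$$

Condition on this event. If $N_a\ge\zeta_0$, set

$$
u_a=3\sqrt{n/N_a},\qquad X_k(a)=\frac n{N_a}\mathbf 1\{z_1^k=(x,a)\}R_1^k .
$$

Otherwise set $u_a=\infty$. When $N_a\ge\zeta_0$, we have $n\mu_a\le4N_a$ and $|n\mu_a/N_a-1|\le3\sqrt{\zeta_0/N_a}=\epsilon u_a$. So Lemma C.1 applies.

If $n\mu_a\ge4\zeta_0$, then $N_a\ge\zeta_0$ and $u_a\le6\mu_a^{-1/2}$. The expected regret against $a$ in the epoch is then at most $60\sqrt{n\zeta_0/\mu_a}$. If $n\mu_a<4\zeta_0$, the regret is at most $n\le2\sqrt{n\zeta_0/\mu_a}$.

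The failure events contribute at most $2AKe^{-\zeta_0}\le1$ in total, and the first two episodes contribute at most $2$. Summing over the epochs and averaging over $a\sim\pi(\cdot\mid x)$ completes the proof. ∎
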